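\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Mf}{\mathfrak M}
\newcommand{\e}{\varepsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\bu}{\mathbf u}

\begin{document}
\title{Uniform Taylor Learning and the Continuum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An analytic function is determined by local information. Schmidt used this fact to learn such functions from noiseless samples, with a sample size that depends on the target. We ask whether this dependence is necessary once the marginal is fixed, say Gaussian, and show that the answer is independent of ZFC. More precisely, after $\aleph_k$ random reals are added to a model of the continuum hypothesis, the best confidence that a randomized learner can guarantee is exactly $1/k$. One labeled point attains this value, and no finite number of points improves on it. For deterministic learners the value is $1$ when $k=1$ and $0$ otherwise. The same holds for learning polynomials from $[0,1]$ to $[0,1]$ under the uniform distribution and absolute loss.
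\end{abstract}

\section{Introduction}

A learning guarantee is uniform when one sample size serves every target. Schmidt's Taylor learning theorem \cite{schmidt} gives a nonuniform one: polynomials learn each subexponential analytic function from noiseless subgaussian data, but the amount of data depends on the task. If the marginal may be spread over arbitrarily large finite sets, the usual no-free-lunch argument shows that this is unavoidable. That argument uses finitely many targets which agree on the sample. Under a fixed marginal with a density it breaks down, because distinct analytic functions almost surely disagree at the very first sample point.

We therefore ask whether Taylor learning can be made uniform under such a marginal, and with what confidence. We compute the optimal confidence in the random real models of set theory. It is $1/k$ in the model where $2^{\aleph_0}=\aleph_k$, for every sample size and every accuracy up to $1/4$. In particular, uniform learnability is independent of ZFC, and it is consistent that confidence $1/2$ can be attained but cannot be boosted. The learners that attain positive confidence are necessarily not Borel, so the result concerns what the definition of learnability permits and does not supply a practical method (compare \cite{hart}).

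Ben-David, Hrube\v s, Moran, Shpilka and Yehudayoff \cite{emx} first showed that learnability can be independent of ZFC. Their problem of estimating the maximum is learnable exactly when $2^{\aleph_0}<\aleph_\omega$. Later examples concern bandits \cite{bandit}, proper multiclass learning \cite{proper}, and proper learning from positive examples \cite{positive}. These use classes built for the purpose. Distribution-free improper regression, on the other hand, is governed by finite subproblems \cite{compact}. Our example is regression of polynomials under one familiar distribution, with arbitrary predictors allowed, and it gives an exact optimal confidence that takes infinitely many values in different models. We know of no earlier result of either kind. The link between entire functions and the continuum hypothesis goes back to Erd\H os \cite{erdos}; see also \cite{ks,ccl}.

The proof has two halves. For the lower bound, we attach a list of $k$ functions to each point of the plane, so that every entire function is listed at all but countably many points of its graph. For the upper bound, we construct $k$ random polynomials that are far apart and agree on the sample. They are built from $k$ variables in such a way that the $j$th polynomial does not involve the $j$th variable. This lets us average over them with a $k$-variable Fubini inequality that needs no joint measurability.

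Section \ref{sec:background} defines the learning problem and collects the facts about random reals that we use. Section \ref{sec:theorem} states and proves the theorem.

\section{Background}\label{sec:background}

\subsection{Analytic Functions and Confidence}

Fix a subgaussian probability measure $\mu$ on $\R$ that has a density, and write $\|\cdot\|$ for the norm of $L^1(\mu)$. Since $\mu$ has exponential moments, polynomials are dense in $L^1(\mu)$. The excess risk of a predictor $h$ for a target $f$, under absolute loss, is thus $\|h-f\|$.

We call $f:\R\to\R$ \emph{entire} if it equals its Taylor series everywhere. (These are the functions called real analytic in \cite{schmidt}.) Two distinct entire functions agree at only finitely many points of any bounded interval. Let $\Ac$ be the class of entire functions in $L^1(\mu)$. It contains Schmidt's class $\Sc$ of \emph{subexponential} functions, those for which some $K$ satisfies $|f^{(j)}(0)|\le K^j$ for all $j\ge0$. For a compact interval $J$, let $\Bc_J$ be the set of polynomials that map $J$ into $[0,1]$.

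\begin{definition}
A class $\Fc\subset\Ac$ is \emph{rich} if for every $\gamma>0$ there is a compact interval $J$ with $\mu(J)>1-\gamma$ and $\Bc_J\subset\Fc$.
\end{definition}

The classes $\R[x]$ and $\Ac$ are rich. So is $\Sc$, since $\Bc_J\subset\Sc$ whenever $0\in J$. When $\mu$ is uniform on $[0,1]$, the bounded class $\Bc_{[0,1]}$ is rich.

\begin{definition}
A \emph{learner} with $n$ samples is any map $A$ from $\R^n\times\R^n$ to the Borel probability measures on $L^1(\mu)$. It is \emph{deterministic} if its values are point masses, and \emph{Borel} if it is a Borel probability kernel. Given an accuracy $\e$, its chance of success for the target $f$ on the sample $x\in\R^n$ is
\[
s_f(x)=A\big(x,f(x)\big)\big(\{h:\|h-f\|\le\e\}\big),\qquad f(x)=(f(x_1),\dots,f(x_n)).
\]
Its \emph{confidence} on $\Fc$ is $\inf_{f\in\Fc}\int_* s_f\,d\mu^n$. Here $\int_* s_f\,d\mu^n$ is the supremum of $\int\varphi\,d\mu^n$ over Borel functions $0\le\varphi\le s_f$.
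\end{definition}

\begin{remark}
The lower integral measures failure by outer probability, as is usual when an event may be nonmeasurable. Our optimal learners have $s_f$ constant almost everywhere. The theorem is therefore unchanged if one admits only learners for which every $s_f$ is $\mu^n$-measurable.
\end{remark}

Let $\Pc_\Fc$ consist of the laws of $(X,f(X))$ with $X\sim\mu$ and $f\in\Fc$. In the terminology of \cite[Definition 2.1]{schmidt}, $\R[x]$ is \emph{$\Pc_\Fc$-learnable} if there are deterministic polynomial-valued learners whose confidence tends to $1$ as $n\to\infty$, for every $\e>0$. This is the uniform counterpart of the property considered there.

\subsection{Random Reals}

Let $V$ be a model of ZFC and the continuum hypothesis, and let $\kappa$ be an uncountable cardinal. We write $\Mf(\kappa)$ for an extension of $V$ by $\kappa$ random reals, that is, by the measure algebra of $\{0,1\}^{\kappa\times\omega}$. For $B\subset\kappa$ in $V$, let $V_B$ be the submodel generated by the random reals indexed by $B$. We use the following known facts (\cite{kunen}, \cite[\S552]{fremlin}).

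\begin{enumerate}
\item[(R1)] Cardinals and cofinalities are preserved. Each real of $V_B$ lies in $V_{B'}$ for some countable $B'\subset B$ in $V$. If $|B|=\aleph_m$ with $1\le m<\omega$, then $V_B$ has exactly $\aleph_m$ reals. In particular, $2^{\aleph_0}=\aleph_k$ in $\Mf(\aleph_k)$.
\item[(R2)] For each $B$, every real of $\Mf(\kappa)$ has the form $\Phi(r)$, where $\Phi$ is a Borel map coded in $V_B$ and $r\in2^\omega$ avoids every Borel null set coded in $V_B$.
\item[(R3)] In $\Mf(\kappa)$, every standard Borel probability space contains points $(y_\alpha)_{\alpha<\kappa}$ such that each null set contains $y_\alpha$ for only countably many $\alpha$.
\item[(R4)] (Carlson \cite{carlson}; see \cite[552N]{fremlin}.) If $\kappa\ge\aleph_2$, then in $\Mf(\kappa)$ every probability measure on a standard Borel space extends to a countably additive measure whose domain includes any prescribed countable family of sets.
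\end{enumerate}

Facts (R3) and (R4) are usually stated for coin-tossing measure. They pass to the stated form under a measure-preserving map.

\section{Uniform Taylor Learning Theorem}\label{sec:theorem}

Section \ref{sub:theorem} states the theorem and deduces it from three lemmas. The lemmas are proved in Section \ref{sub:lemmas}.

\subsection{The Theorem}\label{sub:theorem}

\begin{theorem}\label{thm:main}
Consider learners with $n\ge1$ samples and accuracy $0<\e\le1/4$ on a rich class $\Fc$.
\begin{enumerate}
\item In ZFC, every Borel learner has confidence $0$.
\item In $\Mf(\aleph_k)$, for $1\le k<\omega$, the largest confidence of a learner is exactly $1/k$. It is attained by a learner that reads one labeled point, outputs polynomials, and has $s_f=1/k$ almost everywhere for each $f\in\Ac$. In $\Mf(\kappa)$ with $\kappa\ge\aleph_\omega$, every learner has confidence $0$.
\item The largest confidence of a deterministic learner is $1$ in $\Mf(\aleph_1)$, and $0$ in $\Mf(\kappa)$ for every $\kappa\ge\aleph_2$.
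\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $\mu$ be standard Gaussian and $\Fc=\Sc$, or let $\mu$ be uniform on $[0,1]$ and $\Fc=\Bc_{[0,1]}$. If ZFC is consistent, it neither proves nor refutes that $\R[x]$ is $\Pc_\Fc$-learnable.
\end{corollary}

The first lemma supplies the lists from which the optimal learner guesses. For $k=1$ it is the familiar rule of choosing the first consistent hypothesis in a well-ordering \cite{ht,pestov}. The induction on $k$ follows the decompositions of the plane in \cite{davies,ejm}.

\begin{lemma}\label{lem:list}
In $\Mf(\aleph_k)$, one can assign to each $z\in\R^2$ a set $L(z)$ of at most $k$ entire functions so that every entire $f$ belongs to $L(x,f(x))$ for all but countably many $x\in\R$.
\end{lemma}

The second lemma constructs the targets that a learner must confuse. It is the main step and uses no set theory. For $X\sim\mu^n$, say that $Y$ is \emph{$\eta$-independent} of $X$ if the law of $(Y,X)$ is within $\eta$ of the product of its marginals, in the distance $\tv(P,Q)=\sup_B|P(B)-Q(B)|$. Call a tuple of random variables \emph{nonsingular} if its law is absolutely continuous with respect to the product of its marginals. For this it suffices to have a density with respect to some product of $\sigma$-finite measures. We write $u_{-j}$ for the tuple $u$ with its $j$th entry deleted.

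\begin{lemma}\label{lem:coupling}
Let $\Fc$ be rich, $k\ge2$, $n\ge1$ and $0<\eta<1$. There are a compact interval $J$ with $\Bc_J\subset\Fc$, a sample $X\sim\mu^n$, and random polynomials $F_1,\dots,F_k$ of bounded degree such that, with probability at least $1-\eta$,
\begin{equation}\label{eq:confuse}
F_j\in\Bc_J,\qquad F_j(X)=F_l(X),\qquad \|F_j-F_l\|>\tfrac12\qquad\text{for all }j\ne l.
\end{equation}
Moreover, either one of the following can be arranged.
\begin{enumerate}
\item[(i)] Each $F_j$ is $\eta$-independent of $X$, and each pair $(F_j,F_l)$ with $j\neq l$ is nonsingular.
\item[(ii)] There is a nonsingular tuple $U=(U_1,\dots,U_k)$, with entries in standard Borel spaces, such that each $U_{-j}$ is $\eta$-independent of $X$ and each $F_j$ is a Borel function of $U_{-j}$.
\end{enumerate}
\end{lemma}

The third lemma allows us to average a nonmeasurable learner over the targets in (ii). Its core is a one-sided form of Shipman's strong Fubini theorem \cite{shipman}; see also \cite{freiling}.

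\begin{lemma}\label{lem:fubini}
Work in $\Mf(\kappa)$ with $\kappa\ge\aleph_k$ and $k\ge2$. Let $X\sim\mu^n$, and let $U=(U_1,\dots,U_k)$ be a nonsingular tuple in standard Borel spaces, with each $U_{-j}$ $\eta$-independent of $X$. For every $j$ and $u_{-j}$, let $\varphi_{j,u_{-j}}:\R^n\to[0,1]$ be a Borel function with $\mu^n$-integral at least $p$. No measurability in $u_{-j}$ is assumed. Suppose that
\[
\sum_{j=1}^k\varphi_{j,u_{-j}}(x)\le1\qquad\text{for all }(u,x)\in\Gamma,
\]
where $\Gamma$ is Borel and $\Pb((U,X)\in\Gamma)\ge1-\eta$. Then $p\le1/k+2\eta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor}]
\emph{The optimal learner.} Work in $\Mf(\aleph_k)$. Given the first labeled point $z$, extend $L(z)\cap\Ac$ to a set of $k$ distinct functions $g_1,\dots,g_k\in\Ac$. We claim that there are polynomials $h_1,\dots,h_k$ with
\begin{equation}\label{eq:separate}
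\|h_j-g_j\|<\e,\qquad \|h_j-g_l\|>\e\quad(l\ne j).
\end{equation}
For $k=1$ this follows from density. Otherwise let $d=\min_{j\ne l}\|g_j-g_l\|>0$. Choose $\e'>0$ with $\e-d/2<\e'<\e$, and a set $D$ of positive measure with $\int_D|g_j-g_l|\,d\mu\le d/4$ for all $j,l$. The function $g_j+\e'1_D/\mu(D)$ is at distance $\e'$ from $g_j$, and at distance at least $\e'+d/2$ from each other $g_l$. A close polynomial approximation to it satisfies \eqref{eq:separate}.

The learner outputs one of $h_1,\dots,h_k$ uniformly at random. By Lemma \ref{lem:list}, each $f\in\Ac$ has $s_f(x)=1/k$ for all but countably many $x_1$. When $k=1$, this learner is deterministic. In that case we may instead output a polynomial within $1/n$ of $g_1$, which shows that $\R[x]$ is $\Pc_\Fc$-learnable in $\Mf(\aleph_1)$.

\medskip\noindent\emph{Upper bounds for Borel and general learners.} Suppose that $A$ has confidence greater than $p>0$. Apply Lemma \ref{lem:coupling} with some $k\geq2$ and $\eta$. On the event \eqref{eq:confuse}, all $k$ targets give the same labeled sample, and the closed $\e$-balls around them are disjoint. Hence
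\begin{equation}\label{eq:sum}
\sum_{j=1}^ks_{F_j}(X)\le1.
\end{equation}
For $f\in\Bc_J$, choose a Borel function $0\le\varphi_f\le s_f$ with integral at least $p$. For other polynomials put $\varphi_f=1$.

If $A$ is Borel, we can take $\varphi_f=s_f$ on $\Bc_J$, so that $\varphi_f(x)$ is jointly Borel. Using (i), we get $\Eb\varphi_{F_j}(X)\ge p-\eta$, and \eqref{eq:sum} gives
\begin{equation}\label{eq:count}
k(p-\eta)\le1+k\eta.
\end{equation}
This is false for large $k$ and small $\eta$, which proves part 1.

For a general $A$ in $\Mf(\kappa)$ with $\kappa\ge\aleph_k$, use (ii). Apply Lemma \ref{lem:fubini} to $\varphi_{j,u_{-j}}=\varphi_{F_j(u_{-j})}$, with $\Gamma$ the Borel set defined by \eqref{eq:confuse}. Letting $\eta\to0$ gives $p\le1/k$. This bound is trivial for $k=1$, and it holds for every $k$ when $\kappa\ge\aleph_\omega$. Part 2 and the corollary follow.

\medskip\noindent\emph{Deterministic learners.} Let $\kappa\ge\aleph_2$, and suppose that a deterministic $A$ has confidence greater than $p>0$. We use (i), together with measure extension in the manner of \cite{zak}. Let $Q$ be a finite-dimensional space of polynomials containing all values of the $F_j$. Let $\mathcal K$ be the Polish space of nonempty compact subsets of $\R^n$. By inner regularity, we can choose $S(f)\in\mathcal K$ for each $f\in Q$ so that $\mu^n(S(f))\ge p$, and so that $s_f=1$ on $S(f)$ when $f\in\Bc_J$.

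The Borel sets of $\mathcal K$ are countably generated. By (R4), the law of $F_j$ therefore has an extension $\nu_j$ for which $f\mapsto S(f)$ is measurable. Let $\rho_j$ be the image of $\nu_j$ under $f\mapsto(f,S(f))$. It is a Borel measure on $Q\times\mathcal K$, and we disintegrate it over its first coordinate. Given $(X,F_1,\dots,F_k)$, draw sets $S_j\sim\rho_j(\,\cdot\mid F_j)$ independently. Then $\mu^n(S_j)\ge p$ almost surely, and $\eta$-independence gives
\[
\Pb(X\in S_j)\ge p-\eta.
\]

Let $\Delta$ be the set of $(f,S,f',S')$ such that $f,f'\in\Bc_J$, $\|f-f'\|>1/2$, and $f(x)=f'(x)$ for some $x\in S\cap S'$. The last condition is closed, so $\Delta$ is Borel. No quadruple $(f,S(f),f',S(f'))$ lies in $\Delta$, since the output of $A$ on the common sample would be within $1/4$ of both $f$ and $f'$. Hence, for $j\ne l$,
\[
(\rho_j\otimes\rho_l)(\Delta)=(\nu_j\otimes\nu_l)(\emptyset)=0.
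\]
As $(F_j,F_l)$ is nonsingular, the law of $(F_j,S_j,F_l,S_l)$ is absolutely continuous with respect to $\rho_j\otimes\rho_l$. So, almost surely on the event \eqref{eq:confuse}, $X$ belongs to at most one $S_j$. This gives \eqref{eq:count} for all $k$ and $\eta$, a contradiction.
\end{proof}

\begin{remark}
One would normally boost confidence by testing the list against a second labeled point. For all but countably many $x_1$, this test identifies $f$ for all but countably many $x_2$. But the exceptional values of $x_2$ need not depend measurably on $x_1$. When $k\ge2$, part 3 shows that for suitable targets the failure set has outer measure arbitrarily close to $1$, although almost all its vertical sections are countable. It therefore matters that confidence is defined by the joint law of the sample, as in the PAC model, and not by an iterated integral over the sample points.
\end{remark}

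\begin{remark}
The size of the continuum alone does not determine the optimal confidence. Under Martin's axiom, every set of fewer than $2^{\aleph_0}$ reals is null. Choosing the first consistent function in a well-ordering of $\Ac$ of type $2^{\aleph_0}$ then gives confidence $1$, however large the continuum is.
\end{remark}

\subsection{Proofs of Lemmas}\label{sub:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:list}]
Identify an entire function with its sequence of Taylor coefficients, and let $\Ec_B$ be the set of those that lie in $V_B$. We need two facts.

\smallskip
(a) \emph{If distinct $f,g\in\Ec_B$ pass through $z=(x,y)$, then $z\in V_B$.} Indeed, $x$ is the only zero of $f-g$ in some closed rational interval. The infimum of $|f-g|$ over the rationals of that interval is $0$ in $V_B$ too, so $V_B$ contains a zero there. Thus $x$ and $y=f(x)$ lie in $V_B$.

\smallskip
(b) \emph{If an entire $f$ is not in $\Ec_B$, then its graph contains only countably many points of $V_B$.} (Compare the treatment of Cohen reals in \cite{ks}.) Write $f=\Phi(r)$ as in (R2). We may assume that all values of $\Phi$ are entire. Working in $V_B$, let $\pi$ be the nonatomic part of the law of $\Phi$, and let $E_z$ be the Borel set of entire functions through $z$. We claim that $Y=\{z:\pi(E_z)>0\}$ is countable. Otherwise there are $\gamma>0$ and a bounded sequence of distinct points $z_i$ with $\pi(E_{z_i})\ge\gamma$. Then
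\[
(\pi\otimes\pi)\Big(\limsup_i\,(E_{z_i}\times E_{z_i})\Big)\ge\gamma^2.
\]
By the identity theorem this set lies in the diagonal, which is null. This proves the claim. Now $f$ is not an atom of the law of $\Phi$, because $f\notin V_B$. So $f$ avoids every $\pi$-null Borel set coded in $V_B$, and passes through no point of $V_B$ outside $Y$.

\smallskip
We show by induction on $m\ge1$ that, if $B\in V$ and $|B|\le\aleph_m$, there are lists $L_B(z)$ of size at most $m$ with the required property for all $f\in\Ec_B$. Here $z$ ranges over the whole plane of $\Mf(\aleph_k)$. The case $B=\omega_k$ is the lemma.

For $m=1$, well-order $\Ec_B$ in type $\omega_1$, and list the first function through $z$, if there is one. Each $f$ has countably many predecessors, and meets each of them at countably many points.

Now let $|B|=\aleph_m$ with $m\ge2$. Enumerate $B$ in $V$ in type $\omega_m$, and let $B_\alpha$ consist of its first $\alpha$ elements. The \emph{level} of a point or function in $V_B$ is the least $\alpha$ for which it lies in $V_{B_\alpha}$. By (R1), every level is less than $\omega_m$, and no level has uncountable cofinality. If $z\notin V_B$, then by (a) at most one member of $\Ec_B$ passes through $z$, and we list it. If $z$ has level $\alpha$, then by (a) at most one function of lower level passes through $z$. We list it together with the at most $m-1$ members of $L_{B_\alpha}(z)$.

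Let $f$ have level $\alpha$. It is listed at every point of its graph that lies outside $V_B$ or has level above $\alpha$. By induction, it is listed at all but countably many points of its graph of level $\alpha$. The points of lower level are covered by countably many models $V_{B_\beta}$ with $\beta<\alpha$, so by (b) only countably many of them lie on the graph.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
We first construct continuous functions that are far apart. We then replace them by polynomials that agree exactly on the sample.

\medskip\noindent\emph{Step 1: patterns.} Let $M$ be a multiple of $2^k-2$, and let $I_1,\dots,I_M$ run equally often through the nonempty proper subsets of $\{1,\dots,k\}$. Any two indices are separated by $\theta M$ of these sets, where $\theta=2^{k-1}/(2^k-2)>1/2$. Fix $M$ with $\theta-n/M>1/2$, and then $0<\gamma<\eta/(4n)$ with
\begin{equation}\label{eq:gamma}
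(1-\gamma)(\theta-n/M)-2\gamma>(1+2\gamma)/2.
\end{equation}
Choose $J$ with $\mu(J)>1-\gamma$ and $\Bc_J\subset\Fc$. Choose disjoint closed intervals $C_1,\dots,C_M\subset J$, each of measure $(1-\gamma)/M$, and continuous functions $\beta_c:J\to[0,1]$ with disjoint supports and $\beta_c=1$ on $C_c$.

Let $X\sim\mu^n$, and let $a_1,\dots,a_M$ be fair bits, independent of each other and of $X$. Put $d_c=0$ if $C_c$ contains a sample point, and $d_c=1-2a_c$ otherwise. Define
\[
\sigma_{j,c}=a_c+1_{\{j\in I_c\}}d_c,\qquad g_j=\sum_c\sigma_{j,c}\beta_c.
\]
Given $X$, the vector $\sigma_j$ is obtained from $a$ by flipping a fixed set of bits. It is therefore uniform on $\{0,1\}^M$ and independent of $X$. Each $g_j$ maps $J$ into $[0,1]$, and for $j\ne l$,
\[
\int_J|g_j-g_l|\,d\mu\ge(1-\gamma)(\theta-n/M).
\]
We shall construct polynomials $P_j$ that agree at $X$ almost surely and satisfy, with probability at least $1-\eta$,
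\begin{equation}\label{eq:close}
\sup_J|P_j-g_j|\le\gamma\qquad\text{for all }j.
\end{equation}
By \eqref{eq:gamma}, the polynomials $F_j=(P_j+\gamma)/(1+2\gamma)$ then satisfy \eqref{eq:confuse}. To show that a variable $Y$ is $\eta$-independent of $X$, it is enough to show that the law of $(Y,X)$ is within $\eta/2$ of some product with second factor $\mu^n$.

\medskip\noindent\emph{Step 2: interpolation.} Let $E$ be the space of polynomials of degree less than $n$, with the supremum norm on $J$. For $x\in\R^n$ with distinct entries, let $\Pi_xH\in E$ interpolate $H$ at $x$. We claim that
\begin{equation}\label{eq:density}
\text{if }\deg H\ge n\text{ and }X'\text{ has a density on }\R^n,\text{ then }\Pi_{X'}H\text{ has a density on }E.
\end{equation}
Differentiating the identity $(\Pi_xH)(x_i)=H(x_i)$ with respect to $x_j$ gives
\[
(\partial_{x_j}\Pi_xH)(x_i)=\delta_{ij}(H-\Pi_xH)'(x_i)=\delta_{ij}\,H[x_1,\dots,x_n,x_i]\prod_{l\ne i}(x_i-x_l).
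\]
The divided difference on the right is a polynomial in $x$. It is not identically zero, since it equals $H^{(n)}(t)/n!$ at $x=(t,\dots,t)$. So $x\mapsto\Pi_xH$ is a local diffeomorphism outside a null set, which proves \eqref{eq:density}.

For $\tau>0$, choose polynomials $b_c$ within $\tau$ of $\beta_c$ on $J$. By adding small multiples of high powers, arrange that their degrees are distinct and at least $n$. Every nontrivial linear combination of them then has degree at least $n$. The parameter $\tau$ will be fixed last.

Let $\mathcal G$ be the event that all sample points lie in $\bigcup_cC_c$. It has probability at least $1-\eta/4$. Let $H$ be the sum of $d_cb_c$ over any set of indices $c$. On $\mathcal G$ we have $d_c\beta_c(X_i)=0$ for all $c$ and $i$, so $|H(X_i)|\le M\tau$. Hence
\begin{equation}\label{eq:small}
\sup_J|\Pi_XH|\le M\tau\Lambda(X)\quad\text{on }\mathcal G,
\end{equation}
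where the Lebesgue constant $\Lambda(X)$ is almost surely finite and does not depend on $\tau$. Let $\rho$ be uniform on a fixed ball in $E$, and write $\rho+v$ for its translate by $v$. Continuity of translation in $L^1$ and dominated convergence give
\begin{equation}\label{eq:shift}
\limsup_{\tau\to0}\ \Eb\,\tv(\rho,\rho-\Pi_XH)\le\eta/4.
\end{equation}

\medskip\noindent\emph{Step 3: construction (i).} Let $Z$ be uniform on the ball of radius $\gamma/2$ about $0$ in $E$, independent of $(X,a)$. Put
\[
H_j=\sum_{c:\,j\in I_c}d_cb_c,\qquad Z_j=Z-\Pi_XH_j,\qquad P_j=\sum_c\sigma_{j,c}b_c+Z_j.
\]
Then $P_j=\sum_ca_cb_c+Z+(H_j-\Pi_XH_j)$, so the $P_j$ agree at $X$. For small $\tau$, \eqref{eq:small} gives \eqref{eq:close} with probability at least $1-\eta$. By \eqref{eq:shift}, the law of $((\sigma_j,Z_j),X)$ is within $\eta/2$ of that of $((\sigma_j,Z),X)$ for small $\tau$, and the latter is a product. Since $F_j$ is a function of $(\sigma_j,Z_j)$, it is $\eta$-independent of $X$.

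For nonsingularity, condition on a value of the discrete variable $(a,d)$. Then $X$ still has a density, and the $H_j$ are fixed. Since $\theta M>n$, some $c$ with $d_c\ne0$ has $I_c$ separating $j$ from $l$, so $\deg(H_j-H_l)\ge n$. By \eqref{eq:density}, $Z_l-Z_j=\Pi_X(H_j-H_l)$ has a density. It is a function of $X$, and $Z_j$ has a density given $X$. So $(Z_j,Z_l)$ has a density on $E^2$. It follows that $((\sigma_j,Z_j),(\sigma_l,Z_l))$ is nonsingular, and hence so is $(F_j,F_l)$.

\medskip\noindent\emph{Step 4: construction (ii).} We use additive secret sharing. To \emph{split} a value $t$ into $m$ shares with noise $\rho$, draw $m-1$ shares independently from $\rho$, and choose the last so that the sum is $t$. If any one share is deleted, the law of the remaining shares is within $\tv(\rho,\rho-t)$ of their law for $t=0$. This is clear if the last share is deleted. Otherwise the remaining shares depend on $t$ and on the deleted share $y$ only through $y-t$.

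Fix an integer $N\ge8M/\eta$, and put $H=\sum_cd_cb_c$. Given $(X,a)$, perform the following $2M+1$ splittings independently:
\begin{equation}\label{eq:shares}
\sum_{l\in I_c}y_{l,c}=-a_c,\qquad \sum_{l\notin I_c}y_{l,c}=a_c+d_c\quad(1\le c\le M),\qquad \sum_{l=1}^kZ_l=-\Pi_XH.
\end{equation}
For the integers $y_{l,c}$ the noise is uniform on $\{1,\dots,N\}$. For the $Z_l$ it is uniform on the ball of radius $\gamma/(4k)$ about $0$ in $E$. Set $U_l=((y_{l,c})_c,Z_l)\in\mathbb Z^M\times E$.

Choose continuous $\chi_l:J\to[0,1]$ equal to $1_{\{l\in I_c\}}$ on the support of each $\beta_c$, and polynomials $q_l$ within $\tau$ of $\chi_l$ on $J$. Define
\begin{equation}\label{eq:forehead}
P_j=\sum_{l=1}^k(q_j-q_l)\Big(\sum_cy_{l,c}b_c+Z_l\Big).
\end{equation}
(For constants $q_j=j$, this is the parametrization of arithmetic progressions used in hypergraph proofs of Szemer\'edi's theorem \cite{fr}.) The term $l=j$ vanishes, so $P_j$ is a function of $U_{-j}$. By \eqref{eq:shares},
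\[
P_j-P_l=(q_j-q_l)(H-\Pi_XH),
\]
so the $P_j$ agree at $X$.

On the support of $\beta_c$, the sum $\sum_l(\chi_j-\chi_l)y_{l,c}$ equals $a_c$ if $j\notin I_c$, and $a_c+d_c$ if $j\in I_c$. In both cases it equals $\sigma_{j,c}$. Thus
\[
g_j=\sum_l(\chi_j-\chi_l)\sum_cy_{l,c}\beta_c.
\]
Compare this with \eqref{eq:forehead}. We have $|y_{l,c}|\le kN$ and $\sum_l\sup_J|Z_l|\le\gamma/2+\sup_J|\Pi_XH|$. So on $\mathcal G$,
\[
\sup_J|P_j-g_j|\le O(\tau)+(1+2\tau)\big(\gamma/2+M\tau\Lambda(X)\big),
\]
where the implied constant depends only on $k$, $M$ and $N$. For small $\tau$, this gives \eqref{eq:close} with probability at least $1-\eta$.

Next fix $j$. For each $c$, the tuple $U_{-j}$ contains all shares of exactly one of the two integer splittings. The total of that splitting is $-\sigma_{j,c}$ if $j\notin I_c$, and $\sigma_{j,c}$ if $j\in I_c$. From each of the other $M+1$ splittings, one share is missing. Replace the totals of these $M+1$ splittings by zero. By \eqref{eq:shift}, this changes the law of $(U_{-j},X)$ by at most $M/N+\eta/4+o(1)$, which is at most $\eta/2$ for small $\tau$. After the replacement, $U_{-j}$ is a function of $\sigma_j$ and independent noise, so it is independent of $X$. The original $U_{-j}$ is therefore $\eta$-independent of $X$.

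Finally, condition on a value of the discrete variable $(a,d,y)$. Then $X$ still has a density, and $H$ is a fixed polynomial of degree at least $n$, because $M>n$. The variables $Z_1,\dots,Z_{k-1}$ and $\sum_lZ_l=-\Pi_XH$ are independent, and by \eqref{eq:density} all have densities. So $(Z_1,\dots,Z_k)$ has a density on $E^k$, and $U$ is nonsingular.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fubini}]
Let $\lambda_j$ be the law of $U_j$, on the space $\Omega_j$. Let $w$ be a finite Borel density of $U$ with respect to $\lambda=\bigotimes_j\lambda_j$, and let $K(u,\cdot)$ be the conditional law of $X$ given $U=u$. Fix $T>0$ and define
\[
\psi_j(u)=\min\{w(u),T\}\int\varphi_{j,u_{-j}}(x)\,K(u,dx),\qquad
g(u)=w(u)\big(1+kK(u,\{x:(u,x)\notin\Gamma\})\big).
\]
Each $\psi_j$ takes values in $[0,T]$ and is Borel in $u_j$ for fixed $u_{-j}$. The function $g$ is Borel, $\sum_j\psi_j\le g$, and $\int g\,d\lambda\le1+k\eta$.

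Put $w_j(u_{-j})=\int w\,d\lambda_j$. Where $0<w_j<\infty$, the measure $w_j^{-1}\int wK\,d\lambda_j$ is the conditional law of $X$ given $U_{-j}=u_{-j}$. Let $\delta_j(u_{-j})$ be its total variation distance from $\mu^n$, so that $\Eb\delta_j(U_{-j})\le\eta$. On this set define
\[
p_j=w_j(p-\delta_j)-\int(w-T)^+\,d\lambda_j,
\]
and put $p_j=0$ elsewhere. Then $p_j$ is an integrable Borel function of $u_{-j}$, and
\begin{equation}\label{eq:pj}
\int\psi_j\,d\lambda_j\ge p_j\quad\text{for every }u_{-j},\qquad
\int p_j\,d\lambda\ge p-\eta-\int(w-T)^+\,d\lambda.
\end{equation}
It suffices to prove that
\begin{equation}\label{eq:fubini}
\sum_j\int p_j\,d\lambda\le\int g\,d\lambda,
\end{equation}
since letting $T\to\infty$ then gives $k(p-\eta)\le1+k\eta$.

Pass to sequences $\bu_j=(u_j^i)_{i\ge1}\in\Omega_j^\N$, with the measures $\lambda_j^\N$, and write $u^i=(u^i_1,\dots,u^i_k)$. By the strong law of large numbers, there is a Borel null set $N_0\subset\prod_j\Omega_j^\N$ outside which the averages of $g(u^i)$ and of each $p_j(u^i_{-j})$ converge to their integrals. For each fixed $\bu_{-j}$, the strong law for independent uniformly bounded variables gives a null set $N_j(\bu_{-j})\subset\Omega_j^\N$ outside which
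\begin{equation}\label{eq:slln}
\frac1m\sum_{i=1}^m\Big(\psi_j(u^i)-\int\psi_j(\,\cdot\,,u^i_{-j})\,d\lambda_j\Big)\longrightarrow0.
\end{equation}

We now find one tuple $\bu$ that avoids all these exceptional sets. By (R3), each $\Omega_j^\N$ contains a family $\mathcal T_j$, indexed by $\omega_j$, that meets every null set at only countably many indices. Choose $\bu_k,\bu_{k-1},\dots,\bu_1$ in this order. At stage $j$, take $\bu_j$ from $\mathcal T_j$ so that
\[
\bu_j\notin N_j(\mathbf v_1,\dots,\mathbf v_{j-1},\bu_{j+1},\dots,\bu_k)
\qquad\text{for all }\mathbf v_1\in\mathcal T_1,\dots,\mathbf v_{j-1}\in\mathcal T_{j-1},
\]
and so that the section of $N_0$ at $(\bu_j,\dots,\bu_k)$ is null. For $j=1$, the second requirement means that $\bu\notin N_0$. By Fubini's theorem and the previous stage, the second requirement excludes one null set. In all, at most $\aleph_{j-1}$ null sets are excluded, and hence at most $\aleph_{j-1}$ of the $\aleph_j$ indices. The choice is therefore possible.

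The resulting tuple lies outside $N_0$ and satisfies \eqref{eq:slln} for every $j$. Average the inequality $\sum_j\psi_j(u^i)\le g(u^i)$ over $i\le m$, use the first inequality in \eqref{eq:pj}, and let $m\to\infty$. This gives \eqref{eq:fubini}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{schmidt} J. Schmidt, ``Taylor learning,'' arXiv:2305.14606, 2023.
\bibitem{hart} K. P. Hart, ``Machine learning and the Continuum Hypothesis,'' arXiv:1901.04773, 2019.
\bibitem{emx} S. Ben-David, P. Hrube\v s, S. Moran, A. Shpilka, and A. Yehudayoff, ``Learnability can be undecidable,'' \emph{Nature Machine Intelligence}, vol. 1, pp. 44--48, 2019.
\bibitem{bandit} S. Hanneke and L. Yang, ``Bandit learnability can be undecidable,'' in \emph{Conference on Learning Theory}, 2023.
\bibitem{proper} J. Asilis, S. Devic, S. Dughmi, V. Sharan, and S.-H. Teng, ``Proper learnability and the role of unlabeled data,'' arXiv:2502.10359, 2025.
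\bibitem{positive} S. Ben-David, F. Mansouri, and A. Mehrotra, ``Deterministic proper positive-only learning is independent of ZFC,'' arXiv:2611.29737, 2026.
\bibitem{compact} J. Asilis, S. Devic, S. Dughmi, V. Sharan, and S.-H. Teng, ``Transductive learning is compact,'' arXiv:2402.10360, 2024.
\bibitem{erdos} P. Erd\H os, ``An interpolation problem associated with the continuum hypothesis,'' \emph{Michigan Math. J.}, vol. 11, pp. 9--10, 1964.
\bibitem{ks} A. Kumar and S. Shelah, ``On a question about families of entire functions,'' \emph{Fund. Math.}, vol. 239, pp. 279--288, 2017.
\bibitem{ccl} B. Cody, S. Cox, and K. Lee, ``Sparse analytic systems,'' \emph{Forum Math. Sigma}, vol. 11, e58, 2023.
\bibitem{kunen} K. Kunen, ``Random and Cohen reals,'' in \emph{Handbook of Set-Theoretic Topology}, North-Holland, 1984.
\bibitem{fremlin} D. H. Fremlin, \emph{Measure Theory}, vol. 5: \emph{Set-Theoretic Measure Theory}, Torres Fremlin, 2015.
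\bibitem{carlson} T. J. Carlson, ``Extending Lebesgue measure by infinitely many sets,'' \emph{Pacific J. Math.}, vol. 115, pp. 33--45, 1984.
\bibitem{ht} C. S. Hardin and A. D. Taylor, ``A peculiar connection between the axiom of choice and predicting the future,'' \emph{Amer. Math. Monthly}, vol. 115, pp. 91--96, 2008.
\bibitem{pestov} V. Pestov, ``PAC learnability under non-atomic measures: a problem by Vidyasagar,'' \emph{Theoret. Comput. Sci.}, vol. 473, pp. 29--45, 2013.
\bibitem{davies} R. O. Davies, ``The power of the continuum and some propositions of plane geometry,'' \emph{Fund. Math.}, vol. 52, pp. 277--281, 1963.
\bibitem{ejm} P. Erd\H os, S. Jackson, and R. D. Mauldin, ``On partitions of lines and space,'' \emph{Fund. Math.}, vol. 145, 1994.
\bibitem{shipman} J. Shipman, ``Cardinal conditions for strong Fubini theorems,'' \emph{Trans. Amer. Math. Soc.}, vol. 321, pp. 465--481, 1990.
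\bibitem{freiling} C. Freiling, ``Axioms of symmetry: throwing darts at the real number line,'' \emph{J. Symbolic Logic}, vol. 51, pp. 190--200, 1986.
\bibitem{zak} P. Zakrzewski, ``Strong Fubini axioms from measure extension axioms,'' \emph{Comment. Math. Univ. Carolin.}, vol. 33, pp. 291--297, 1992.
\bibitem{fr} P. Frankl and V. R\"odl, ``Extremal problems on set systems,'' \emph{Random Structures Algorithms}, vol. 20, pp. 131--164, 2002.
\end{thebibliography}

\end{document}
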